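# Joint inference for grid point and response processes when only the records of a randomly ordered sequence are observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** In some longitudinal data the response creates its own grid: an arrival is recorded only if its value is among the $d$ largest so far. Online auctions are the case $d=2$, and there the largest value is hidden as well. We show that if the values within each unit arrive in random order, the observed trajectories identify the joint distribution of all arrival times and of all values but the $d-1$ largest, including those never recorded. No other assumption on heterogeneity, dependence, smoothness or tails is needed. Every $U$-statistic of these complete data has an explicit unbiased estimator whose weights are ratios of permanents. When times and values are independent draws from two latent distributions, this gives $\sqrt n$ inference for the cross-covariance of their principal component scores in a size-weighted population, under moment and eigenvalue conditions but without normality. For Cox arrivals the hidden values are also identified in distribution. With $d=2$ and bounded total intensity, the minimax rate for the probability that the hidden value exceeds a given level is $(\log\log n/\log n)^2$. Finally, for $d=2$ and smooth, bounded, positive latent functions, a common effect of the current price on the arrival rate is identified separately from the latent association.

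## 1 Introduction

Longitudinal and functional data consist of pairs $(x_{ij},y_{ij})$, $j=1,\dots,m_i$, for units $i=1,\dots,n$. Gervini and Baur (2017) argued that the grid points can be as interesting as the responses, and proposed the joint model
$$
y_{ij}=G_i(x_{ij})+\eta_{ij},\qquad \{x_{ij}\}\mid\Lambda_i\sim\text{Poisson process}(\Lambda_i).\tag{1}
$$
Here $\log\Lambda_i$ and $G_i$ have finitely many jointly normal component scores, and the parameter of interest is their cross-covariance matrix $\Sigma_{uv}$. Xu et al. (2024) gave nonparametric estimators for a Gaussian model of the same kind. In such models the grid is independent of the noise once the latent curves are given.

The example that motivated (1) does not have this property. Gervini and Baur asked whether eBay items with low prices attract more late bidding, and found negative correlations consistent with that hypothesis. But a bid can be placed only if it exceeds the standing price, which is the second largest bid so far. Visitors with lower values leave no trace, and the winner's value is not disclosed. Low prices are therefore followed by more bids even when all auctions are identical and nobody's arrival depends on the price (Section 6). To answer their question one has to separate this censoring from a latent association between arrivals and values, and both from a causal effect of the price. Similar censoring occurs in wage histories, where an offer is seen only if it beats the current wage.

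We show that the censoring can be undone exactly. Suppose that the values within each unit arrive in random order. Then the distribution of the observed trajectory determines the joint distribution of the number of arrivals, all their times, and all their values except the hidden top ones (Theorem 1). The inversion is explicit: a ratio of two permanents, computed from one trajectory, is unbiased for the probability generating functional of the complete marked point process, with its top values masked (Theorem 2). For a latent-curve model with moment and eigenvalue conditions, this yields a $\sqrt n$-consistent and asymptotically normal estimator of a size-weighted analogue of $\Sigma_{uv}$, with no basis expansion or smoothing parameter (Theorem 3). For Cox arrivals with bounded total intensity, the mean of any bounded function of the masked data is estimable at the rate $n^{-1/2+o(1)}$ (Theorem 4), whereas the distribution of the winner's value is estimable only at a logarithmic rate (Theorem 5). Theorem 6 lets arrivals react to the price and identifies this effect under smoothness and boundedness conditions.

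Earlier work on this kind of data restricts the differences between units. Song (2004) treated independent private values with an unknown number of bidders. Hickman et al. (2017) and Platt (2017) used random order to infer participation from the number of observed bidders, Bradlow and Park (2007) fitted a parametric record model, and Mukherjee et al. (2023) used the whole price path for identical auctions with a constant arrival rate. Barlevy (2008) identified wage offer distributions from records, allowing a worker-specific shift in log wages. Athey and Haile (2002) showed that correlated values are in general not identified in ascending auctions, and Aradillas-López et al. (2013) derived bounds. Point identification is known for heterogeneity that is separable (Freyberger and Larsen, 2022; Cho et al., 2024), finite (Luo and Xiao, 2022) or scalar (Luo et al., 2022). Those results start from two or more order statistics of the bidders' values, while a price path is only certain to reveal the second largest. To our knowledge, neither identification nor $\sqrt n$ estimation has been obtained from record-censored data with unrestricted heterogeneity in both arrivals and values. The closest precedent of our estimator is the record-based estimator of the size of a data stream by Helmi et al. (2012), which is the case $k=1$, $h\equiv1$ of Theorem 2.

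## 2 Latent variable model

Each unit has a finite random number $N$ of *arrivals* $(t_i,w_i)$, with times $t_1<\dots<t_N$ in $[0,1]$ and distinct real values $w_i$. Fix a known integer $d\ge1$. An arrival is *recorded* if fewer than $d$ earlier arrivals have larger values. Ordinary records correspond to $d=1$. Second-price online auctions, in which each visitor bids his or her value once if the price allows it, correspond to $d=2$.

Let $x_1<\dots<x_m$ be the recorded times and $y_1<\dots<y_m$ the recorded values, each sorted separately, and put $y_l=-\infty$ for $l\le0$. The *price* is the $d$th largest value so far. After the $j$th recorded arrival it equals $y_{j-d+1}$, because all values recorded later exceed it. We observe the grid and the price path, that is, $x_1,\dots,x_m$ and $y_1,\dots,y_{m-d+1}$, for $n$ independent and identically distributed units.

The $d-1$ largest values are always recorded but never seen. We *mask* them by replacing the $i$th largest value, for $i\le\min(N,d-1)$, by a symbol $\infty_i$, where $\infty_1>\dots>\infty_{d-1}$ exceed all real numbers. Let $z_i$ be the $i$th arrival after masking, $T$ the set of all times and $W$ the set of all values after masking. The *complete data* are $C=(T,W)$. The *observed data* are $O=(x,y)$, with $y$ masked in the same way.

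We use three assumptions, each stronger than the one before.

**A1** Given the set of times and the set of values, the $N!$ ways of pairing them are equally likely.

**A2** There are random continuous distribution functions $H$ on $[0,1]$ and $F$ on $\mathbb R$ such that, given $(H,F,N)$, the arrivals are $N$ independent draws from $H\otimes F$.

**A3** There are such $H$ and $F$, and a random $\rho\in[0,\infty)$, such that given $(\rho,H,F)$ the arrivals form a Poisson process with mean measure $M=\rho\,H\otimes F$.

Under A1 the joint distribution of the number of arrivals, the set of times and the set of values is arbitrary. Under A2 and A3 the joint distribution of the latent variables is arbitrary, so expensive items may attract fewer or earlier visitors. Assumption A3 covers arrivals that follow (1) with any intensity process and a response level $G_i$ that is constant in time. What A1 excludes is a time trend in the values *within* a unit, and in general a reaction of the arrivals to the price. The upward trend of the price itself is produced by the recording rule. Some assumption on the pairing is necessary, since otherwise the data could always be explained by a model in which every arrival is recorded.

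**Theorem 1.** *(a) Two models satisfying A1 give the same distribution of $O$ if and only if they give the same distribution of $C$.*

*(b) Two models satisfying A3 give the same distribution of $O$ if and only if they give the same distribution of $M$.*

All proofs are in the Supplementary Material that follows the references. Part (a) describes exactly what can be learned under A1: as much as if the time of every visit and every losing value had been disclosed. No moments of $N$ are required, which matters because lognormal intensities like those in (1) need not be determined by their moments. Part (b) also recovers the distribution of the hidden values. It does not contradict Athey and Haile (2002), because A3 makes the number of bidders conditionally Poisson.

## 3 Unbiased estimation

Let $A_m$ be the $m\times m$ matrix with entries $A_m(j,l)=1\{l>j-d\}$. This entry indicates whether the value $y_l$ would have been recorded at time $x_j$. Let $[m]^{(k)}$ be the set of ordered $k$-tuples of distinct elements of $\{1,\dots,m\}$. For $\mathbf j,\mathbf l\in[m]^{(k)}$, let $A_m^{\mathbf j,\mathbf l}$ be $A_m$ with rows $\mathbf j$ and columns $\mathbf l$ deleted. Write $\operatorname{per}$ for the permanent, which is one for an empty matrix.

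Given a measurable function $h$ of $k$ time–value pairs, consider the unobservable statistic
$$
U_h=\sum_{\mathbf i\in[N]^{(k)}}h(z_{i_1},\dots,z_{i_k}).
$$
We estimate it by
$$
g_h(O)=\sum_{\mathbf j,\mathbf l\in[m]^{(k)}}\frac{\operatorname{per}A_m^{\mathbf j,\mathbf l}}{\operatorname{per}A_m}\;h\big((x_{j_1},y_{l_1}),\dots,(x_{j_k},y_{l_k})\big).\tag{2}
$$
Thus the missing arrivals are imputed by combining recorded times with recorded values, using nonnegative weights that do not depend on the model.

The weights are easy to compute. The rows of $A_m$ are nested, so assigning columns from the last row upwards gives
$$
\operatorname{per}A_m=\prod_{i=1}^m\min(i,d),\qquad
\operatorname{per}A_m^{\mathbf j,\mathbf l}=\prod_{i\notin\mathbf j}\big[\min(i,d)+\#\{a:j_a>i\}-\#\{a:l_a>i-d\}\big]_+ .
$$
They resemble the product-limit weights for truncated data of Lynden-Bell (1971). Permutations with restricted positions also arise in that setting (Diaconis et al., 2001).

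**Theorem 2.** *Under assumption A1:*

*(a) $E\{g_h(O)\mid C\}=E(U_h\mid C)$, and $g_h$ is the only function of $O$ for which this holds at every value of $C$. In particular, for any measurable function $\xi$,*
$$
E\left\{\frac{\operatorname{per}\big(A_m+[\xi(x_j,y_l)]_{j,l}\big)}{\operatorname{per}A_m}\;\Big|\;C\right\}
=E\left\{\prod_{i=1}^N\big(1+\xi(z_i)\big)\;\Big|\;C\right\}.\tag{3}
$$

*(b) $|g_h|\le k!\,\|h\|_\infty\,e_k(m)$, where $e_k(m)=\prod_{i=1}^m\{1+k/\min(i,d)\}$, and*
$$
E\{g_h^2(O)\mid C\}\le c_{k,d}\,\|h\|_\infty^2\,(N+1)^{2k+k^2/d}.
$$
*For $k\ge1$ and $h\equiv1$, the conditional variance is of exact order $N^{2k+k^2/d}$ as $N\to\infty$.*

Only about $d\log N$ of the $N$ arrivals are recorded. Nevertheless the second moment exceeds the squared size $N^{2k}$ of the target only by the polynomial factor $N^{k^2/d}$.

## 4 Asymptotics and inference

We now define the analogue of $\Sigma_{uv}$ under A2. The two latent curves are the distribution functions $H$ and $F$, which describe the arrival pattern and the values of a unit. Because the top values are hidden, we fix a level $r$ and work with the truncated curve $F_r(w)=F\{\min(w,r)\}/F(r)$.

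Let $\mathcal E$ be the event that the final price exceeds $r$, and $N_r$ the number of values not exceeding $r$. Weight each unit by its number of pairs of such values:
$$
\omega=1_{\mathcal E}\,N_r(N_r-1),\qquad E^*(\cdot)=E(\omega\,\cdot)/E(\omega).
$$
When $d=1$ nothing is hidden, and one may instead take $r=\infty$ and omit $1_{\mathcal E}$.

Regard $\Gamma=(H,F_r)$ as an element of $L^2[0,1]\oplus L^2(I)$, for a fixed bounded interval $I$. Let $K$ be its covariance operator under $E^*$, with blocks $K_{11},K_{12},K_{22}$. Let $\phi_k$ and $\psi_l$ be the leading eigenfunctions of $K_{11}$ and $K_{22}$. The scores $u_k=\langle H,\phi_k\rangle$ and $v_l=\langle F_r,\psi_l\rangle$ have cross-covariances
$$
\Sigma_{uv,kl}=\langle\phi_k,K_{12}\psi_l\rangle,\qquad k\le p_1,\ l\le p_2 .
$$
This matrix is zero whenever $H$ is independent of $(F,N)$, so the recording rule by itself cannot make it nonzero. The curves may have infinite rank.

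To estimate it, put $\zeta(t,w)=(1\{t\le\cdot\},1\{w\le\cdot\})$ and apply (2) with $k=2$ to
$$
h_*(z,z')=1\{w\le r,\ w'\le r\}\,\big(1,\ \zeta(z),\ \zeta(z)\otimes\zeta(z')\big).
$$
Let $\hat\theta=(\hat\theta_0,\hat\theta_1,\hat\theta_2)$ be the sample mean of $g_*=1_{\mathcal E}\,g_{h_*}(O)$, and set $\hat K=\hat\theta_2/\hat\theta_0-(\hat\theta_1/\hat\theta_0)^{\otimes2}$. The estimator $\hat\Sigma_{uv}=\Psi(\hat\theta)$ is computed from $\hat K$ as $\Sigma_{uv}$ is from $K$. The signs of the estimated eigenfunctions are aligned with those of the true ones. We need one more assumption.

**A4** $E(\omega)>0$ and $E(N^{4+4/d})<\infty$. The $p_1$ largest eigenvalues of $K_{11}$ and the $p_2$ largest eigenvalues of $K_{22}$ are positive and simple.

**Theorem 3.** *(a) Under A1, if $h$ is bounded and $E(N^{2k+k^2/d})<\infty$, then*
$$
\sqrt n\Big\{n^{-1}\sum_{i=1}^n g_h(O_i)-E(U_h)\Big\}\xrightarrow{D}\mathrm N(0,\operatorname{var}g_h).
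$$

*(b) Under A2 and A4, $\sqrt n\operatorname{vec}(\hat\Sigma_{uv}-\Sigma_{uv})\xrightarrow{D}\mathrm N(0,V)$. Here $V$ is the covariance matrix of $\operatorname{vec}\{\Psi'(\theta)g_*\}$, with $\theta=E(g_*)$, and its sample version at $\hat\theta$ is consistent.*

*(c) If the true distribution also satisfies A3, these estimators of $E(U_h)$ and $\Psi(\theta)$ are asymptotically efficient relative to the model defined by A1.*

Not every parameter of interest is the mean of a $U$-statistic of fixed order. Averages that give the units equal weights, rather than the weights $\omega$, are an example. For Cox arrivals with bounded total intensity, these can still be estimated at almost the parametric rate.

**Theorem 4.** *Under A3 with $\rho\le B$, for every measurable $\Phi$ with $|\Phi|\le1$ there is an estimator of $E\{\Phi(C)\}$ whose root mean squared error, for $n\ge3$, is at most*
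$$
n^{-1/2}\exp(c\log n/\log\log n),
$$
*where $c$ depends only on $B$ and $d$.*

## 5 Finite-sample behavior

Since Theorem 2 is exact, it can be checked by hand. Take $d=2$, $k=1$ and $N=3$, and arrange the weights in (2) in a table whose rows are the three times and whose columns are the three values in increasing order. With probability $2/3$ all arrivals are recorded. With probability $1/3$ the smallest value arrives last and is lost. The expected table is
$$
\frac23\cdot\frac14\begin{pmatrix}2&1&1\\2&1&1\\2&2&2\end{pmatrix}
+\frac13\cdot\frac12\begin{pmatrix}0&1&1\\0&1&1\\0&0&0\end{pmatrix}
=\frac13\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},
$$
which is the expected table of the complete data under A1.

For $d=2$ and $m\ge2$, the estimator of $N$ is $3(3/2)^{m-2}-1$, and its variance follows from formula (S3) below. If $N=30$, an auction shows about seven bids on average and the estimator has standard deviation $31.5$. For $194$ such auctions, the sample size of Gervini and Baur, the standard error of the mean is $2.3$.

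## 6 Application: online auctions

Let $d=2$ throughout this section. We first verify that censoring alone produces a negative correlation between price and late bidding. Suppose A3 holds with a non-random $M\ne0$. Fix $t$ with $0<H(t)<1$, and condition on a history up to $t$ with at least two bids and price $p$. The number of later arrivals with values above $p$ is Poisson with mean $\rho\{1-H(t)\}\{1-F(p)\}$. Their values and that of the current leader are independent and identically distributed, so the $i$th of them bids with probability $2/(i+1)$. Hence the expected number of later bids is a strictly decreasing function of $F(p)$, although the auctions have no latent variation at all.

Next consider the seller's problem. If the arrivals are held fixed, the expected revenue with reserve price $r$ is
$$
r\,\vartheta+E(\text{final price}-r)_+,\qquad\vartheta=P(\text{some value exceeds }r).
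$$
The second term is the mean of an observed variable. The first involves the hidden value, and under A3 it is identified by Theorem 1(b). However, it is much harder to estimate than the parameters of Section 4.

**Theorem 5.** *Let $d=2$, fix $r$ and $B>0$, and let $\mathcal P_B$ be the class of models satisfying A3 with $\rho\le B$. Then, as $n\to\infty$,*
$$
\inf_{\hat\vartheta}\ \sup_{\mathcal P_B}\ E^{1/2}(\hat\vartheta-\vartheta)^2\ \asymp\ \Big(\frac{\log\log n}{\log n}\Big)^2 .
$$
*The rate is the same if $C$ is observed instead of $O$.*

So the slow rate is due to the single hidden value, and disclosing all the unrecorded arrivals would not improve it.

Finally we turn to the hypothesis that a low price *causes* late bidding, which Gervini and Baur regarded as outside the scope of their model. We replace A1–A3 by a model with feedback.

**A5** Given random functions $(\lambda,f)$, arrivals occur at rate $\lambda(t)\kappa\{t,p(t)\}$, and each draws its value independently from the density $f$ on $[0,1]$. Here $p(t)$ is the price just before $t$, taken to be $0$ until the second bid. The functions $\lambda$ and $f$ are positive, and $\lambda$, $\lambda'$ and $f$ are continuous and bounded in absolute value by a non-random constant. The function $\kappa$ is non-random, positive and continuous on $[0,1]^2$, with $\kappa(t,0)=1$.

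The last condition is a normalization, since a factor depending only on $t$ can be absorbed into $\lambda$. The hypothesis says that $\kappa(t,p)$ decreases in $p$ for $t$ near one. The dependence between $\lambda$ and $f$ is unrestricted.

**Theorem 6.** *Let $d=2$. Under assumption A5, the distribution of $O$ determines both $\kappa$ and the distribution of $(\lambda,f)$.*

Under A5, then, censoring, latent association and a causal price effect can be told apart from bid histories alone, without instruments.

## 7 Discussion

When the grid consists of the record times of a randomly ordered sequence, most arrivals in a busy unit are never seen, yet their joint distribution can be recovered. Normality, finite rank and smoothness play no part in Theorems 1–5. The assumption that replaces them is random order, which may fail if late bidders on a given item value it systematically differently from early ones. We have also ignored ties, minimum bid increments and repeated bidding by one person. These features would have to be addressed in a reanalysis of the eBay data, which we have not attempted.

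The matrix $\Sigma_{uv}$ of Section 4 concerns distribution functions in a weighted population, so it is not numerically comparable with that of model (1). Theorem 6 is an identification result only. Its proof uses bids placed in quick succession, and the optimal rate for estimating $\kappa$ remains open.

## Supplementary Material: proofs

### S1 A counting lemma

Fix a configuration $c=(T,W)$ with $|T|=|W|=N$. For $x\subseteq T$ and $y\subseteq W$ of common size $m$, define
$$
p_{x,y}(t)=y_{j(t)-d+1},\qquad j(t)=\#\{i:x_i<t\}.
$$
This function is nondecreasing. Let $\nu(x,y)$ be the number of bijections $\beta:T\setminus x\to W\setminus y$ such that $\beta(t)<p_{x,y}(t)$ for all $t$.

**Lemma 1.** *Let $T_0\subseteq T$ and $W_0\subseteq W$ have size $k$. For every bijection $\beta:T\setminus T_0\to W\setminus W_0$ there is exactly one $x$ with $T_0\subseteq x\subseteq T$ such that, with $y=W_0\cup\beta(x\setminus T_0)$,*
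$$
t\in x\iff\beta(t)>p_{x,y}(t)\qquad\text{for all }t\in T\setminus T_0.\tag{S1}
$$
*A given pair $x\supseteq T_0$, $y\supseteq W_0$ of size $m$ arises from exactly $\operatorname{per}A_m^{\mathbf j,\mathbf l}\,\nu(x,y)$ bijections, where $\mathbf j$ and $\mathbf l$ are the positions of $T_0$ in $x$ and of $W_0$ in $y$. Consequently*
$$
\sum_{x\supseteq T_0,\ y\supseteq W_0,\ |x|=|y|}\operatorname{per}A_m^{\mathbf j,\mathbf l}\,\nu(x,y)=(N-k)!.
$$

*Proof.* Scan $T$ in increasing order, keeping a counter $j$, initially $0$, and a pool of values, initially $W_0$. The *threshold* is the $(j-d+1)$th smallest value in the pool, or $-\infty$ if $j<d$. At each time $t$ proceed as follows.

- If $t\in T_0$, put $t$ in $x$ and increase $j$ by one.
- If $t\notin T_0$ and $\beta(t)$ exceeds the threshold, put $t$ in $x$, add $\beta(t)$ to the pool and increase $j$ by one.
- Otherwise do nothing.

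The pool always has at least $j$ elements, so the threshold is well defined. Adding a value above the threshold does not change the $j-d+1$ smallest elements, so the threshold never decreases. Therefore all values added at or after time $t$ exceed the threshold in force at $t$. That threshold is thus the $(j(t)-d+1)$th smallest element of the final pool $y$, namely $p_{x,y}(t)$. This proves (S1).

Conversely, suppose $x$ satisfies (S1). Since $p_{x,y}$ is nondecreasing, $\beta(s)>p_{x,y}(t)$ for all $s\in x\setminus T_0$ with $s\ge t$. Hence $p_{x,y}(t)$ is the $(j(t)-d+1)$th smallest element of $W_0\cup\{\beta(s):s\in x\setminus T_0,\ s<t\}$, or $-\infty$ if $j(t)<d$. By induction along $T$, $x$ is the output of the scan.

Finally, $p_{x,y}(x_j)=y_{j-d}$. So $\beta$ yields $(x,y)$ if and only if two conditions hold. It must map $x\setminus T_0$ onto $y\setminus W_0$ using only pairs $(x_j,y_l)$ with $l>j-d$, and it must map $T\setminus x$ onto $W\setminus y$ below $p_{x,y}$. These choices are separate, and their numbers are $\operatorname{per}A_m^{\mathbf j,\mathbf l}$ and $\nu(x,y)$. ∎

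For $k=0$ the threshold is the $d$th largest value so far, so the scan is the recording rule. Hence, under A1,
$$
P\{O=(x,y)\mid C=c\}=\operatorname{per}A_m\;\nu(x,y)/N!.\tag{S2}
$$
The same count shows that, given $(C,O)$, the actual pairing of $x$ with $y$ is uniform over the pairings allowed by $A_m$.

### S2 Proof of Theorem 1

**(a)** By (S2), the law of $C$ determines that of $O$. For the converse, let $R(c)$ be the set of ordinary upper records, as time–value pairs, when the configuration $c$ is paired uniformly at random. From $O$ we can draw a uniform pairing allowed by $A_m$ and keep its upper records. By the remark after (S2), the result is distributed as $R(C)$. So it suffices to show that the law of $R(C)$ determines that of $C$.

*Step 1: a shift identity.* Let $c$ have size $N\ge1$, and let $c'$ be $c$ without its earliest time $a_0$ and its largest value $b^*$. The records of $c$ have the form
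$$
R=\{(a_0,b_1),(a_1,b_2),\dots,(a_{s-1},b_s),(a_s,b^*)\},\qquad s\ge0,
$$
with both coordinates increasing. Define $R^\downarrow=\{(a_1,b_1),\dots,(a_s,b_s)\}$. For every increasing chain $S=\{(a_i,b_i)\}_{i\le s}$ in $c'$, including the empty one, we claim that
$$
N\,P\{R(c)^\downarrow=S\}=P\{S\subseteq R(c')\}.
$$
Indeed, each event prescribes some pairs and leaves the same $N-1-s$ times and values to be matched. In both cases the requirement on that matching is that each remaining time before $a_i$ receives a value below $b_i$, for $i=1,\dots,s$. So the two events contain equally many pairings, out of $N!$ and $(N-1)!$ respectively.

*Step 2: induction.* For $N\ge k$, let $Q_k$ consist of the $k$ earliest times and the $k$ largest values of $C$, and let $C_k$ be the rest of $C$. Define finite measures $\mu_k$ by
$$
\int\varphi\,d\mu_k=E\Big[1\{N\ge k\}\frac{(N-k)!}{N!}\,\varphi\{Q_k,R(C_k)\}\Big].
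$$
The measure $\mu_0$ is the law of $R(C)$. Suppose $\mu_k$ is determined, and take measurable functions $a$ and $\xi$ with $a$ bounded and $0\le\xi\le1$. Apply Step 1 to $C_k$, multiply by $\prod_{z\in S}\{-\xi(z)\}$ and sum over the finitely many chains $S$. Since $\sum_{S\subseteq R}\prod_{z\in S}\{-\xi(z)\}=\prod_{z\in R}\{1-\xi(z)\}$, we obtain
$$
\int a(Q_{k+1})\prod_{z\in R}\{1-\xi(z)\}\,d\mu_{k+1}
=\int_{R\ne\emptyset}a(Q_{k+1})\prod_{z\in R^\downarrow}\{-\xi(z)\}\,d\mu_k .
$$
Both integrands are bounded. On the right, $Q_{k+1}$ is obtained by adjoining the first time and the largest value of $R$ to $Q_k$, so the right side is determined by $\mu_k$. On the left, generating functionals determine the distribution of a finite point process, and $a$ is arbitrary. Hence $\mu_{k+1}$ is determined.

The restriction of $\mu_k$ to $\{R=\emptyset\}$ is $P(N=k,\ C\in\cdot)/k!$. This determines the law of $C$.

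**(b)** The law of $M$ clearly determines that of $O$. For the converse, fix $r\in\mathbb R$, and put $M(s,r')=M([0,s]\times(r',\infty))$ and $D(r)=M(1,r)$. For $k\ge d$ and $-\infty\le r_a\le r$, consider
$$
h=\prod_{a\le d}1\{w_a>r\}\prod_{d<a\le k}1\{t_a\le s_a,\ w_a>r_a\}.\tag{$*$}
$$
Masking does not change $U_h$. If fewer than $d$ values exceed $r$, then $U_h$ vanishes both before and after masking. Otherwise all the masked values already exceeded $r$. Also, $E(U_h\mid C)$ is a known function of $C$. By part (a), the law of $O$ therefore determines
$$
E[1\{N=k\}U_h]=E\Big[e^{-\rho}D(r)^d\prod_{a>d}M(s_a,r_a)\Big].
$$

These are all the mixed moments of the variables $M(s,r')$, $r'\le r$, under the finite measure $e^{-\rho}D(r)^d\,dP$. The variables are bounded by $\rho$, and $e^{\rho/2}$ is integrable under this measure, so the moments determine their joint distributions. The variables include $\rho$ and $D(r)$, so we may divide by the weight where it is positive. Thus their joint distributions under $P$, restricted to $\{D(r)>0\}$, are determined.

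To remove the restriction, take $r_1<\dots<r_q$ and a finite array $X=(M(s_a,r_b))_{a,b}$. Let $X^b$ be $X$ with the columns after the $b$th set to zero. The events $\mathcal D_b=\{D(r_b)>0\}$ decrease in $b$; put $\mathcal D_{q+1}=\emptyset$. We have $X=X^b$ on $\mathcal D_b\setminus\mathcal D_{b+1}$ and $X=0$ off $\mathcal D_1$. So for any Borel set $G$,
$$
P(X\in G)=1\{0\in G\}\{1-P(\mathcal D_1)\}+\sum_{b=1}^q\big\{P(X^b\in G,\mathcal D_b)-P(X^b\in G,\mathcal D_{b+1})\big\}.
$$
Every term on the right is determined, and hence so is the law of $M$. ∎

### S3 Proof of Theorem 2

**(a)** If $k>N$, both sides vanish. Otherwise combine (2) and (S2), and collect the terms in which $h$ is evaluated at a given ordered $k$-tuple of distinct times $(a_i)$ and a given ordered $k$-tuple of distinct values $(b_i)$. By Lemma 1 their total coefficient is $(N-k)!/N!$. Hence
$$
E\{g_h(O)\mid C=c\}=\frac{(N-k)!}{N!}\sum_{(a_i),(b_i)}h\big((a_1,b_1),\dots,(a_k,b_k)\big).
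$$
Under A1, $(N-k)!/N!$ is also the probability that each $a_i$ is paired with $b_i$. So the right side is $E(U_h\mid C=c)$.

For uniqueness, note that $P(O=c\mid C=c)=\operatorname{per}A_N/N!>0$, and that all other possible values of $O$ have smaller size. By induction on the size, a function of $O$ with zero conditional mean at every $c$ is zero.

To get (3), take $h=\prod_a\xi(z_a)/k!$, sum over $k\ge0$, and expand the permanent of a sum of two matrices into products of complementary minors.

**(b)** Under A1 the relative ranks of the successive values are independent and uniform. So the arrivals are recorded independently, the $i$th with probability $\min(1,d/i)$. Each recorded arrival after the first $d$ multiplies $e_k(m)$ by $1+k/d$. Therefore
$$
E\{e_k(m)\mid C\}=\prod_{i=1}^N\Big(1+\frac ki\Big)=\binom{N+k}k
$$
and
$$
E\{e_k(m)^2\mid C\}=\prod_{i\le\min(N,d)}\Big(1+\frac ki\Big)^2\prod_{d<i\le N}\Big(1+\frac{2k+k^2/d}{i}\Big)\asymp(N+1)^{2k+k^2/d}.\tag{S3}
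$$

Let $k!\,\Omega_k(m)$ be the sum of the weights in (2). By part (a), $\Omega_k$ is unbiased for $\binom Nk$. Since $\binom{N+k}k=\sum_i\binom ki\binom Ni$, uniqueness gives $e_k=\sum_i\binom ki\Omega_i$. All the $\Omega_i$ are nonnegative, so $\Omega_k\le e_k$. With (S3) this proves both upper bounds.

By binomial inversion, $\Omega_k=\sum_i(-1)^{k-i}\binom ki e_i$. By (S3), the term $i=k$ dominates in conditional $L^2$ norm as $N\to\infty$. The squared conditional mean is only $O(N^{2k})$, so the variance has the stated order. ∎

### S4 Proof of Theorem 3

**(a)** This follows from Theorem 2 and the central limit theorem.

**(b)** The kernel $h_*$ is bounded and takes values in a separable Hilbert space, with the Hilbert–Schmidt norm on its last component. Unbiasedness holds for it by linearity, and the bounds of Theorem 2(b) hold by the triangle inequality. So $E\|g_*\|^2<\infty$ under A4.

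The event $\mathcal E$ is a function of $O$ and also of $C$, so $\theta=E(1_{\mathcal E}U_{h_*})$. On $\mathcal E$, masking affects only values above $r$ and leaves $U_{h_*}$ unchanged. Condition on $(H,F,N)$ and on which of the $N$ draws have values at most $r$. This fixes $\mathcal E$, and those draws are then independent with distribution $H\otimes F_r$, under which $\zeta$ has mean $\Gamma$. Hence
$$
\theta=E\{\omega\,(1,\Gamma,\Gamma\otimes\Gamma)\},\qquad\Psi(\theta)=\Sigma_{uv}.
$$

The central limit theorem in Hilbert space applies to $\hat\theta$. The operator $\hat K$ is self-adjoint because (2) sums over ordered pairs, and the map $\theta\mapsto K$ is smooth where $\theta_0>0$. The eigenprojection of an isolated simple eigenvalue is a contour integral of the resolvent, so it is a smooth function of the operator. The same holds for the sign-aligned unit eigenvector (cf. Dauxois et al., 1982). Thus $\Psi$ is continuously differentiable near $\theta$, and the delta method gives the limit. Continuity of $\Psi'$ and the law of large numbers give consistency of the variance estimator.

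**(c)** Let $P$ and $Q$ be the laws of $C$ and $O$, which are measures on the same space. We first show that $Q\ll P$. Given $M\ne0$, let $\gamma_k$ be the law of the set of times and the set of values of $k$ independent draws from $H\otimes F$. Before masking, the law of the complete data on $\{N=k\}$ is a positive multiple of $\gamma_k$. The recorded data on $\{m=k\}$ consist of a $k$-subset of the times and a $k$-subset of the values, so their law is at most $E\{\binom Nk^2\mid M\}\gamma_k$. If $M=0$, both data sets are empty. Masking and integrating over $M$ gives $Q\ll P$.

The submodels $dP_\varepsilon=(1+\varepsilon b)\,dP$, with $b$ bounded and centered, lie in the model A1. Their observed scores are $E\{b(C)\mid O\}$. If a centered $s\in L^2(Q)$ is orthogonal to all these scores, then $E\{s(O)\mid C\}=0$ almost surely. Suppose that $s=0$ $P$-almost everywhere on configurations of size less than $k$. Since $Q\ll P$, we have $s(O)1\{m<k\}=0$ almost surely. So on $\{N=k\}$,
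$$
0=E\{s(O)\mid C\}=s(C)\operatorname{per}A_k/k!.
$$
By induction $s=0$ $P$-almost everywhere, and hence $Q$-almost everywhere.

The scores therefore form a dense linear subspace of the centered functions in $L^2(Q)$. The functions $g_h-E(g_h)$ and $\Psi'(\theta)(g_*-\theta)$ are gradients of the two parameters along these submodels, so they are the efficient influence functions. An estimator that is asymptotically linear in the efficient influence function is regular and efficient (Van der Vaart, 2000, Lemma 25.23). ∎

### S5 Proof of Theorem 4

Since $\nu(x,y)\le(N-m)!$ and $\operatorname{per}A_m\le d^m$, formula (S2) gives $P(m=j\mid C)\le d^j\binom Nj/j!$. Under A3 with $\rho\le B$ we have $E\binom Nj\le B^j/j!$. Using $e_k(m)\le(1+k)^m$, we get
$$
E\{e_k(m)^2\}\le\sum_{j\ge0}\frac{\{dB(1+k)^2\}^j}{(j!)^2}\le\exp\{2(1+k)\sqrt{dB}\}.\tag{S4}
$$

Regard $\Phi$ as a function of a finite set of pairs, through its set of times and its set of values, and put it equal to zero where it is undefined. Let
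$$
h_k(z_1,\dots,z_k)=\frac1{k!}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\Phi(\{z_a:a\in S\}).
$$
Then $|h_k|\le2^k/k!$, and Möbius inversion gives $\Phi(C)=\sum_{k\ge0}U_{h_k}$.

Estimate $E\{\Phi(C)\}$ by the sample mean of $\sum_{k\le q}g_{h_k}$. Its bias is at most $\sum_{k>q}(2B)^k/k!$. By Theorem 2(b) and (S4), its standard deviation is at most
$$
n^{-1/2}\sum_{k\le q}2^k\exp\{(1+k)\sqrt{dB}\}.
$$
With $q=\lceil\log n/\log\log n\rceil$, the bias is $n^{-1+o(1)}$ and the standard deviation has the stated bound. ∎

### S6 Proof of Theorem 5

We use polynomial approximation and its dual, moment matching, as Wu and Yang (2019) did for the unseen-species problem. Write $D=D(r)\in[0,B]$, so that $\vartheta=E(1-e^{-D})$. Put $\varepsilon_q=\sum_{k>q}B^k/k!$.

*Upper bound.* For $k\ge2$ let $h_k=\prod_{a\le k}1\{w_a>r\}$. Masking can change the number of values above $r$ only from zero to one, so it does not affect $U_{h_k}$. Hence $E(g_{h_k})=E(D^k)$.

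Let $\mathsf T_q$ be the Chebyshev polynomial of degree $q$, which satisfies $|\mathsf T_q|\le1$ on $[-1,1]$ and $\mathsf T_q'(1)=q^2$. The polynomial
$$
\sum_{k=1}^q\frac{(-1)^{k+1}s^k}{k!}+\frac B{2q^2}\,\mathsf T_q\Big(1-\frac{2s}B\Big)=a_0+\sum_{k=2}^qa_ks^k
$$
has no linear term. On $[0,B]$ it differs from $1-e^{-s}$ by at most $B/(2q^2)+\varepsilon_q$. Since $|\mathsf T_q(z)|\le(2|z|+1)^q$ for complex $z$, Cauchy's estimate gives $|a_k|\le c_1^q$, with $c_1$ depending only on $B$.

By Theorem 2(b) and (S4), the sample mean of $a_0+\sum_{k=2}^qa_kg_{h_k}$ has standard deviation at most $c_2^q\,q!\,n^{-1/2}$. For $q=\lfloor\log n/(4\log\log n)\rfloor$ this is at most $n^{-1/4+o(1)}$, while the bias is $O(q^{-2})$.

*Lower bound.* Markov's inequality states that $|\pi'(0)|\le(2q^2/B)\sup_{[0,B]}|\pi|$ for every polynomial $\pi$ of degree at most $q$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $[0,B]$ with
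$$
\|\tau\|\le2q^2/B,\qquad\int s^k\,d\tau=1\{k=1\}\quad(0\le k\le q).
$$
Let $d\sigma=\delta e^s\,d\tau$, with $\delta$ chosen so that $\|\sigma\|=1$. Then $\delta\ge Be^{-B}/(2q^2)$ and $\delta\|\tau\|\le1$.

Define two models. In both, $H$ is uniform and $\rho$ has distribution $|\sigma|$. In the first, $F$ is uniform on $(r,r+1)$ when $\rho$ lies in the positive set of $\sigma$, and uniform on $(r-1,r)$ otherwise. In the second the two intervals are interchanged. The values of $\vartheta$ differ by
$$
\int(1-e^{-s})\,d\sigma=\delta\int(e^s-1)\,d\tau\ge\delta-\varepsilon_q .
$$

On $\{N\le1\}$ the two laws of $C$ coincide, because a single value is masked. On $\{N=k\}$ with $k\ge2$, they differ by $\delta\int s^k\,d\tau/k!$ times a difference of two probability measures. Their total variation distance is therefore at most $\varepsilon_q$.

Take $q=\lceil2\log n/\log\log n\rceil$, so that $n\varepsilon_q\to0$. The two laws of $(C_1,\dots,C_n)$ then have total variation distance tending to zero. Le Cam's two-point argument gives a lower bound of order $\delta$, and hence of order $q^{-2}$, for estimators based on the $C_i$. By (S2), $O$ can be simulated from $C$, so both bounds hold in both experiments. ∎

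### S7 Proof of Theorem 6

*Identification of $\kappa$.* We differentiate joint densities with respect to event times, a device familiar from multiple-spell duration models (Honoré, 1993). Put $\bar F(p)=\int_p^1f$ and consider the history up to a time $\tau$, which is a function of $O$.

Given $(\lambda,f)$, the density of exactly two bids, at times $x_1<x_2$ and with resulting price $p$, is
$$
L_2=2\lambda(x_1)\lambda(x_2)f(p)\bar F(p)\exp\Big\{-\int_0^{x_2}\lambda-\bar F(p)\int_{x_2}^\tau\lambda\,\kappa(\cdot,p)\Big\}.
$$
The density of exactly three bids, with successive prices $w<p$, is
$$
\begin{aligned}
L_3={}&4\lambda(x_1)\lambda(x_2)\lambda(x_3)\,\kappa(x_3,w)\,f(w)f(p)\bar F(p)\\
&\times\exp\Big\{-\int_0^{x_2}\lambda-\bar F(w)\int_{x_2}^{x_3}\lambda\,\kappa(\cdot,w)-\bar F(p)\int_{x_3}^\tau\lambda\,\kappa(\cdot,p)\Big\}.
\end{aligned}
$$
Let $\ell_j=E(L_j)$. By A5 and dominated convergence, $\ell_3$, $\ell_2$ and the first derivatives of $\ell_2$ in $(x_1,x_2,\tau)$ are continuous up to the boundary of their domains. So the law of $O$ determines them also at points where all the $x_j$ and $\tau$ equal a given $t$.

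At such a point write $L=2\lambda(t)^2f(p)\bar F(p)\exp(-\int_0^t\lambda)$. Direct calculation gives
$$
\begin{aligned}
a(p)&:=(\partial_{x_1}-\partial_{x_2}-\partial_\tau)\,\ell_2=E\{L\lambda(t)\},\\
b(p)&:=-\partial_\tau\ell_2=\kappa(t,p)\,E\{L\lambda(t)\bar F(p)\},\\
c(w,p)&:=\ell_3/2=\kappa(t,w)\,E\{L\lambda(t)f(w)\}.
\end{aligned}
$$
Since $\bar F(p)+\int_0^pf=1$, it follows that
$$
a(p)=\frac{b(p)}{\kappa(t,p)}+\int_0^p\frac{c(w,p)}{\kappa(t,w)}\,dw .
$$
This is a linear Volterra equation for $1/\kappa(t,\cdot)$. Its coefficients are continuous and determined by the data, and $b>0$ on $[0,1)$. By Gronwall's inequality it has at most one continuous solution on each interval $[0,1-\epsilon]$. So $\kappa$ is determined for $p<1$, and by continuity everywhere.

*Identification of the latent law.* Use the convention $y_l=0$ for $l\le0$, and put $\kappa_j=\kappa(x_j,y_{j-2})$. Given $(\lambda,f)$, the density of the sorted recorded times and the sorted unmasked recorded values is
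$$
\operatorname{per}A_m\prod_{j=1}^m\lambda(x_j)\kappa_j\prod_{l=1}^mf(y_l)\;e^{-J(x,y)},\qquad
J(x,y)=\int_0^1\lambda(t)\,\kappa\{t,p_{x,y}(t)\}\,\bar F\{p_{x,y}(t)\}\,dt .
$$
This holds because every pairing allowed by $A_m$ produces the same price path.

For bounded $h\ge0$, let $g_h^\kappa$ be (2) evaluated at the unmasked values, with each term divided by $\prod_a\kappa_{j_a}$. Integrate it against this density, holding the $k$ selected pairs $(t_a,w_a)$ fixed. The factor $h\prod_a\lambda(t_a)f(w_a)$ comes out. What remains is
$$
\operatorname{per}A_m^{\mathbf j,\mathbf l}\prod_{j\notin\mathbf j}\lambda(x_j)\kappa_j\prod_{l\notin\mathbf l}f(y_l)\;e^{-J(x,y)},
$$
to be summed over $m$ and integrated over the other $m-k$ sorted times and values.

Now run the scan of Lemma 1 with $T_0=\{t_a\}$ and $W_0=\{w_a\}$, on a stream of further arrivals that have rate $\lambda(t)\kappa(t,\text{threshold})$ and value density $f$. The proof of that lemma shows that the threshold equals $p_{x,y}$, and that exactly $\operatorname{per}A_m^{\mathbf j,\mathbf l}$ pairings of the kept times and values lead to $(x,y)$. So the last display is the density of the output of the scan. The rate is bounded, so this density has total mass one. Therefore
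$$
E(g_h^\kappa\mid\lambda,f)=\int h\,dM^{\otimes k},\qquad M(dt,dw)=\lambda(t)f(w)\,dt\,dw .
$$

Take $h$ as in $(*)$, with $d=2$ and $r<1$. If the final price is at most $r$, then $g_h^\kappa=0$. Otherwise the hidden value exceeds $r$ and its size does not affect $g_h^\kappa$. So $g_h^\kappa$ is a function of $O$, and it is a known function because $\kappa$ has been identified. Hence all the moments $E\{D(r)^2\prod_aM(s_a,r_a)\}$ with $r_a\le r$ are determined.

These variables are bounded and $D(r)>0$. As in the proof of Theorem 1(b), the joint distributions of the $M(s,r')$ with $r'\le r$ are therefore determined. Letting $r\uparrow1$ determines the law of $M$, and hence that of $(\lambda,f)$. ∎
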